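# SPURIOUS JUMPS IN BAYES ESTIMATORS OF A BINARY REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

By how much does a nonparametric Bayes procedure overfit? We answer this question for the uniform mixture priors of Coram and Lalley, under which a step function has a random number $M$ of jumps, with law $\nu$, and uniform jump locations and heights. Suppose that the true binary regression function has $k\le n^{1-\delta}$ well-separated jumps. For a class of priors $\nu$ containing the Poisson, geometric, power-law and flat ones, we find an explicit $\theta_n$ such that the posterior law of $M-k$ is asymptotically Poisson with mean $\theta_n$ when $\theta_n$ is bounded, and concentrates at $\theta_n$ when it diverges. Geometric, power-law and flat priors recover $k$ if and only if $k^3\log n=o(n)$. Poisson priors recover it throughout the range. We also settle the case excluded from the Coram–Lalley consistency theorem: the posterior is $L^1$-consistent at the constant $1/2$ if and only if $\nu[m,\infty)=o(m^{-(m_0+1)/4})$, where $m_0$ is the least point of the support of $\nu$.

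*Key words and phrases.* Bayes procedure, binary regression, change points, overfitting, Poisson limit.

## 1. Introduction.

**1.1. *Overfitting by Bayes procedures.*** Bayesian model selection is often said to need no complexity penalty, because integrating out the parameters supplies one. Coram and Lalley [3] proved a strong form of this principle for step-function priors in binary regression. However heavy the tail of the prior on the number of jumps, as long as its support is infinite, the posterior is $L^1$-consistent at every regression function other than the constant $1/2$.

Their proof shows that the posterior number of jumps is $o(n)$. It does not say whether the posterior finds the right number, or how many false jumps it adds when it does not. Nor does it decide what happens at $1/2$. We answer these three questions.

**1.2. *Binary regression.*** Under $P_f$ the pairs $(X_i,Y_i)$, $i\le n$, are independent, $X_i$ is uniform on $[0,1]$, and $Y_i$ given $X_i$ is Bernoulli-$f(X_i)$. Let $\Pi_m$ be the law of a step function with $m$ independent uniform split points and $m+1$ independent uniform heights. The *uniform mixture prior* with *hierarchy prior* $\nu$ is $\sum_m\nu_m\Pi_m$. We write $Q^\nu(\cdot\mid\mathcal F_n)$ for its posterior and $M$ for the number of split points.

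The hierarchy prior enters through the ratios
$$\lambda_m=(m+1)\nu_{m+1}/\nu_m .$$
Call $\nu$ *regular of index* $\gamma\in[0,1]$ if every $\nu_m$ is positive and $\lambda_m\sim am^\gamma$ for some $a>0$. Poisson priors have index $0$. Geometric, negative binomial and power-law priors have index $1$. We also count the *flat prior*, uniform on $\{0,\dots,n\}$, as regular of index $1$, with $\lambda_m=m+1$.

Let $\mathcal C(k,\delta)$ be the class of step functions with jumps $\tau_1<\dots<\tau_k$, segments $I_0,\dots,I_k$ and heights $p_0,\dots,p_k$ such that
$$\delta\le p_j\le1-\delta,\qquad |p_j-p_{j-1}|\ge\delta,\qquad \delta\le(k+1)|I_j|\le1/\delta .$$
When $k=0$ we also require $|2p_0-1|\ge\delta$. The main result is the following.

**THEOREM 1.** *Let $\nu$ be regular of index $\gamma$. Fix $\delta>0$, and let $k=k_n\le n^{1-\delta}$ and $f=f_n\in\mathcal C(k,\delta)$. Put*
$$\theta_n=2\pi\lambda_k\left(\frac{\log\{n(k+1)/\lambda_k^2\}}{n}\right)^{1/2}\sum_{j=0}^k\sqrt{|I_j|\,p_j(1-p_j)} . \tag{1}$$
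*The following limits hold in $P_f$-probability.*

(a) *If $\theta_n\to\theta\in[0,\infty)$, then $Q^\nu(M=k+r\mid\mathcal F_n)\to e^{-\theta}\theta^r/r!$ for every $r\ge0$.*

(b) *If $\theta_n\to\infty$, then $Q^\nu(|M-k-\theta_n|>\varepsilon\theta_n\mid\mathcal F_n)\to0$ for every $\varepsilon>0$.*

*Moreover, with posterior probability tending to one, every true jump has a split point within distance $C(\delta)\,n^{-1}\log n$. In particular,*
$$Q^\nu(M=k\mid\mathcal F_n)\to1\quad\Longleftrightarrow\quad k^{1+2\gamma}\log n=o(n). \tag{2}$$

For example, take the Geometric$(1/2)$ prior used in the simulation of [3]. If the segments have equal lengths and their heights alternate between $p$ and $1-p$, then
$$\theta_n\sim\pi\{p(1-p)\,k^3\log(n/k)/n\}^{1/2}\qquad(k\to\infty).$$
False jumps therefore appear once $k$ reaches the order $(n/\log n)^{1/3}$, although the true jumps remain easy to detect far beyond that point. A Poisson prior produces no false jumps in the whole range $k\le n^{1-\delta}$.

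The flat prior describes the usual practice of choosing $m\le n$ by maximum marginal likelihood. When $\theta_n\to\theta<\infty$, part (a) shows that this rule is consistent if $\theta<1$ and overfits if $\theta>1$.

For a fixed regression function no regularity of $\nu$ is needed.

**COROLLARY 2.** *Let $f\not\equiv1/2$ be a step function with values in $(0,1)$ and exactly $k$ jumps. For every $\nu$ with $\nu_k>0$, $Q^\nu(M=k\mid\mathcal F_n)\to1$ in $P_f$-probability.*

At the exceptional function the tail of $\nu$ matters.

**THEOREM 3.** *Let $f\equiv1/2$, let $\nu$ be arbitrary, and let $m_0=\min\{m:\nu_m>0\}$. The following are equivalent.*

(a) *For every $\varepsilon>0$, $Q^\nu(\|g-1/2\|_1>\varepsilon\mid\mathcal F_n)\to0$ in probability.*

(b) *$Q^\nu(M=m_0\mid\mathcal F_n)\to1$ in probability.*

(c) *$\nu[m,\infty)=o(m^{-(m_0+1)/4})$ as $m\to\infty$.*

Together with Theorem 1 of [3], this shows that a hierarchy prior with infinite support is $L^1$-consistent at *every* regression function if and only if (c) holds.

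**1.3. *Relation to other work.*** Uniform mixture priors were introduced by Coram [2]. Closely related priors are standard in change-point analysis [1, 7, 8].

Yao [16] proved consistency of the Schwarz criterion for the number of change points of a fixed signal, and Lian [10] proved posterior consistency. Both assume a known upper bound on that number. Du, Kao and Kou [6] studied maximization of the marginal likelihood over change-point configurations. Zhang and Siegmund [17] derived an approximation to the Bayes factor between change-point models of fixed dimensions. Van der Pas and Ročková [14] and Liu, Martin and Shen [11] obtained posterior concentration results using priors designed to penalize complexity. For optimal frequentist procedures, see [15].

Theorem 1 allows $k$ to grow polynomially, imposes no minimal cell length on the prior, and identifies both the point at which selection fails and the law of the error. We know of no earlier result of this kind. That the prior on the model size controls multiplicity is a familiar idea in variable selection [13].

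The exception at the prior mean was discovered by Diaconis and Freedman [4, 5]. They found a critical decay rate for the hierarchy prior in a model with fixed dyadic partitions. Theorem 3 is the counterpart for free split points, and the birthday-problem mechanism behind it is theirs. The division of the proof into zones also follows [4] and [3]. The use of tests to bound likelihood ratios goes back to Schwartz [12].

**1.4. *Overfitting and heavy tails.*** Here is a heuristic for (1). Put an extra split at relative position $y$ in a segment of height $p$ containing $N$ observations. This multiplies the predictive probability by about
$$\left(\frac{2\pi p(1-p)}{Ny(1-y)}\right)^{1/2}e^{\zeta^2/2},$$
where the two-sample statistic $\zeta$ is nearly standard normal. The prior offers extra splits with intensity $\lambda_k$.

The factor $e^{\zeta^2/2}$ has infinite mean, but its mean over $|\zeta|\le x$ is $2x/\sqrt{2\pi}$. The relevant cutoff $x$ is the level above which the segment is sure to be split, and this is the square root of the logarithm in (1). Integration over $y$ contributes a factor $\pi$. Most of the proof consists of showing that these extra splits act independently, although the posterior positions of all $k$ true jumps are dependent and several extra splits can combine to fit a run of noise.

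**1.5. *Scope.*** All convergence is in probability. Theorem 1 assumes segments of comparable length and jumps of size bounded below. We do not treat vanishing jumps or other response distributions.

## 2. Preliminaries.

**2.1. *Predictive probabilities.*** For an interval $J$, let $N=N(J)$ be the number of covariates in $J$ and $S=S(J)$ the number of successes among them. Put
$$B(J)=\int_0^1w^S(1-w)^{N-S}\,dw=\left\{(N+1)\binom NS\right\}^{-1}.$$
For a vector $\mathbf u$ of split points, let $Z_{\mathbf u}$ be the product of $B(J)$ over the cells of the induced partition. Then
$$Z_m=\int_{[0,1]^m}Z_{\mathbf u}\,d\mathbf u,\qquad Q^\nu(M=m\mid\mathcal F_n)\propto\nu_mZ_m .$$
Write $Q_m=\int P_g\,d\Pi_m(g)$, and let $\mathcal L_f$ be the $P_f$-probability of the observed responses given the covariates $\mathbf X$. Thus $Z_m/\mathcal L_f$ is the likelihood ratio of $Q_m$ to $P_f$.

Let $\hat B(J)=\max_w w^S(1-w)^{N-S}$ and $W_p(J)=B(J)/\{p^S(1-p)^{N-S}\}$. Since $1/W_p$ is $N+1$ times a binomial probability,
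$$\frac{\hat B(J)}{N+1}\le B(J)\le\hat B(J),\qquad W_p(J)\ge\frac c{\sqrt{N+1}}\quad(\delta\le p\le1-\delta). \tag{3}$$
Under a uniform prior on the height, $S$ is uniform on $\{0,\dots,N\}$. Hence, if the responses in $J$ are i.i.d. Bernoulli-$p$, then for any set $A$ of integers,
$$E[W_p(J);\,S\in A\mid\mathbf X]\le|A|/(N+1). \tag{4}$$
We shall also use Dirichlet's integral. If $t_1<\dots<t_r$ cut $(v,v')$ into cells $J$, then
$$\int\prod_J|J|^{-1/2}\,d\mathbf t=\frac{\pi^{(r+1)/2}}{\Gamma((r+1)/2)}\,(v'-v)^{(r-1)/2}. \tag{5}$$

**2.2. *Conventions.*** Constants $c,C>0$ may change from line to line. They may depend on $\delta$, on $\nu$ and on the argument $z$ of the generating functions below. Inequalities are asserted for large $n$. Write
$$L=\log n,\qquad \kappa=k+1,\qquad \ell=n/\kappa,\qquad \lambda=\lambda_k,\qquad x_*^2=\log(n\kappa/\lambda^2).$$
In the setting of Theorem 1 we have $\ell\ge n^\delta/2$, so every power of $L$ is $o(\sqrt\ell)$. Regularity gives, for $m<n$,
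$$c\le\lambda_m\le C(m+1),\qquad\text{and}\qquad \lambda_m\le C\lambda(m+1)/\kappa\quad\text{if }m\ge k. \tag{6}$$
Consequently
$$x_*^2\asymp L,\qquad\theta_n\asymp\lambda\sqrt{L/\ell}. \tag{7}$$

**2.3. *Empirical distributions under $P_f$.*** The covariates cut $[0,1]$ into $n+1$ *gaps*. Let $g_j$ be the length of the gap containing $\tau_j$. Put $\omega_j=\max\{1,1/(ng_j)\}$ for $1\le j\le k$, and $\omega_0=\omega_{k+1}=1$. Let $\mathcal X$ be the event, determined by the covariates, that

(i) $|N(J)-n|J||\le C_0(\sqrt{n|J|L}+L)$ for every interval $J$;

(ii) every gap has length at least $n^{-3}$;

(iii) $\sum_j\omega_j^2\le\kappa L^2$.

Call an interval $J$ *typical* if $|S(J)-\sum_{X_i\in J}f(X_i)|\le2\sqrt{N(J)L}$. Let $G$ be the event that $\mathcal X$ holds and every interval is typical.

**PROPOSITION 4.** *For a suitable absolute constant $C_0$, $P_f(G)\to1$, both in the setting of Theorem 1 and for $f\equiv1/2$.*

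The proof is in the Appendix. By (i), $n|J|\le CL(N(J)+1)$. Therefore (4) gives, on $\mathcal X$,
$$E[W_p(J);\,J\text{ typical}\mid\mathbf X]\le\min\{1,\;CL(n|J|)^{-1/2}\}. \tag{8}$$
This holds under any law that makes the responses in $J$ i.i.d. Bernoulli-$p$, with "typical" still defined by $f$.

Put $h=C_1L/n$, where $C_1=C_1(\delta)$ is chosen in Lemma 6. Abbreviate $W_{p_j}$ to $W_j$.

**LEMMA 5.** *Let $J\subset I_j$ have length at least $L^4/n$, and let $J'$ be obtained by moving each endpoint of $J$ by at most $h$. On $G$,*
$$W_j(J')=(1+O(L^{-1/2}))\,W_j(J).$$

PROOF. Pass from $J$ to $J'$ by adding or removing $O(L)$ observations, one at a time. Since $J$ is typical and $N(J)\ge L^4/2$, every intermediate set has success fraction $p_j+O(L^{-3/2})$. Adding a success multiplies $W_j$ by $(S+1)/\{(N+2)p_j\}=1+O(L^{-3/2})$. Failures and removals are handled in the same way. ∎

## 3. Beginning and middle zones.

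Assume the hypotheses of Theorem 1. The *windows* $V_j=[\tau_j-h,\tau_j+h]$, $1\le j\le k$, are disjoint. Call $\mathbf u$ *complete* if each window contains a split point, and let $Z_m^\circ$ be the contribution of complete vectors to $Z_m$. Put $m_1=\lceil\kappa L^2\rceil$.

The *beginning zone* consists of the incomplete vectors with $m<m_1$, and includes all those with $m<k$. The *middle zone* consists of the complete vectors with $m<m_1$. The *end zone* $m\ge m_1$ is treated in Section 4.

**3.1. *Missed jumps.***

**LEMMA 6.** *If $C_1$ is large enough, then on $G$ we have $Z_m-Z_m^\circ\le n^{-4}Z_{m+2}$ for every $m$.*

PROOF. If $\mathbf u$ is incomplete, some cell $J$ contains a window $V_j$. Let $\hat p=S(J)/N(J)$. On one of the two halves $J'$ of the window, the true height differs from $\hat p$ by at least $\delta/2$. For large $C_1$ we have $N(J')\ge C_1L/2$, and the success fraction in $J'$ differs from $\hat p$ by at least $\delta/4$.

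Add a split point in each of the two gaps containing the endpoints of $J'$. This divides the observations of $J$ into three groups. By Pinsker's inequality, the product of their three values of $\hat B$ is at least
$$\hat B(J)\exp\{2N(J')(\delta/4)^2\}\ge\hat B(J)\,n^{C_1\delta^2/16}.$$
By (3), $Z_{\mathbf u}$ is multiplied by at least $(n+1)^{-3}n^{C_1\delta^2/16}$. By (ii), the admissible pairs of new split points have measure at least $n^{-6}$. Integrate over incomplete $\mathbf u$ and take $C_1$ large. ∎

**3.2. *Proof of Theorem 1.*** The middle zone is described by the generating function
$$\Phi(z)=\sum_{0\le r<m_1-k}z^r\,\frac{\nu_{k+r}Z^\circ_{k+r}}{\nu_kZ_k^\circ}.$$

**PROPOSITION 7.** *For each fixed $z>0$, $\log\Phi(z)=z\theta_n+o_P(1+\theta_n)$.*

We first deduce the main results from this proposition and the end-zone bound of Lemma 10.

PROOF OF THEOREM 1. By (6), $\nu_m\le Cn^2\nu_{m+2}$ for $m<m_1$. Lemma 6 then shows that on $G$ the beginning zone has posterior mass at most $Cn^{-2}$.

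Placing one split in each gap that contains a true jump gives, by (ii), (3) and (6),
$$Z_k\ge e^{-C\kappa L}\mathcal L_f,\qquad \nu_kZ_k\ge e^{-C\kappa L}\mathcal L_f\qquad\text{on }G. \tag{9}$$
Every $f\in\mathcal C(k,\delta)$ has $\|2f-1\|_2^2\ge\delta^3/3$, because at least one of any two adjacent heights satisfies $|2p-1|\ge\delta$. By Lemma 10, with probability tending to one,
$$\sum_{m\ge m_1}\nu_mZ_m\le e^{-c\kappa L^2}\mathcal L_f .$$
So the posterior concentrates on the middle zone. This proves the assertion about the locations of the split points.

Conditionally on the middle zone, the posterior generating function of $M-k$ is
$$\Phi(z)/\Phi(1)=\exp\{(z-1)\theta_n+o_P(1+\theta_n)\}.$$
Part (a) follows from the continuity theorem, applied along subsequences on which the convergence is almost sure for all rational $z$.

For (b), Markov's inequality with $z=1\pm\varepsilon$ bounds the two tails by
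$$\exp\{\theta_n[\pm\varepsilon-(1\pm\varepsilon)\log(1\pm\varepsilon)+o_P(1)]\}.$$
Both bounds tend to zero for $0<\varepsilon<1$. Finally, (2) follows from (a), (b) and (7) by passing to subsequences. ∎

PROOF OF COROLLARY 2. The function $f$ lies in $\mathcal C(k,\delta)$ for some $\delta$. Theorem 1 for the flat prior gives $\sum_{m\le n,\,m\ne k}Z_m=o_P(Z_k)$. Lemma 10 and (9) give $\sum_{m\ge n}\nu_mZ_m=o_P(Z_k)$. ∎

**3.3. *Expansion around the true partition.*** A complete vector with exactly $k$ splits is, after ordering, a point $\mathbf v\in V_1\times\dots\times V_k$. Set $v_0=0$ and $v_{k+1}=1$. Let $\mu$ be the probability measure on this product with density proportional to $Z_{\mathbf v}$.

For an increasing list $\mathbf t$ of points cutting $(v,v']$ into cells $J$, put
$$R(v,\mathbf t,v')=\frac{\prod_JB(J)}{B((v,v'])}=\frac{\prod_JW_p(J)}{W_p((v,v'])}.$$
The second expression holds for every $p$.

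Given any complete vector $\mathbf u$, let $v_j$ be its leftmost split in $V_j$. The other splits form lists $\mathbf t_j\subset(v_j,v_{j+1})$, and $Z_{\mathbf u}=Z_{\mathbf v}\prod_jR(v_j,\mathbf t_j,v_{j+1})$. Since $Z_m^\circ$ is $m!$ times an integral over ordered vectors,
$$\frac{\nu_{k+r}Z^\circ_{k+r}}{\nu_kZ_k^\circ}=\lambda_k\cdots\lambda_{k+r-1}\int\mu(d\mathbf v)\int\prod_{j=0}^kR(v_j,\mathbf t_j,v_{j+1})\,d\mathbf t. \tag{10}$$
The inner integral runs over all systems of lists with $r$ entries in total for which each $v_j$ remains leftmost in its window.

Let the *core* $K_j$ be the set of points of $I_j$ at distance at least $L^4/n$ from its endpoints. The cores do not meet the windows. Call a nonempty list $\mathbf t_j$ *single* if it consists of one point of $K_j$, and a *cluster* otherwise. With $\tau_0=0$ and $\tau_{k+1}=1$, define
$$\rho_j=\int_{K_j}R(\tau_j,t,\tau_{j+1})\,dt .$$
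By Lemma 5, on $G$ the integral over single lists in $(v_j,v_{j+1})$ equals $(1+O(L^{-1/2}))\rho_j$, uniformly in $\mathbf v$.

For the clusters, put $\bar z=z\max_{k\le m<m_1}\lambda_m$, so that $\bar z\le CL^2\lambda$ by (6). Writing $|\mathbf t|$ for the number of entries of $\mathbf t$, define
$$\Xi=\sum_{\emptyset\ne D\subset\{0,\dots,k\}}\int\mu(d\mathbf v)\prod_{j\in D}\int_{\text{clusters}}\bar z^{\,|\mathbf t|}R(v_j,\mathbf t,v_{j+1})\,d\mathbf t .$$
Let $e_s$ be the $s$th elementary symmetric polynomial in $\rho_0,\dots,\rho_k$, and put
$$\Psi_\pm(z)=\sum_{s=0}^{\kappa}z^s\,\lambda_k\cdots\lambda_{k+s-1}\,(1\pm CL^{-1/2})^s\,e_s .$$
Then, on $G$,
$$\Psi_-(z)\le\Phi(z)\le\Psi_+(z)\,(1+\Xi). \tag{11}$$
For the lower bound, keep in (10) only the systems without clusters. For the upper bound, assign the first $s$ factors $\lambda_m$ to the $s$ single lists and bound the remaining ones by their maximum. Then drop the leftmost condition and the requirement that singles and clusters have different indices.

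**LEMMA 8.** *For fixed $z>0$, $\sum_j\log(1+z\lambda\rho_j)=z\theta_n+o_P(1+\theta_n)$.*

**LEMMA 9.** *For fixed $z>0$, $\log(1+\Xi)=o_P(\theta_n)$.*

PROOF OF PROPOSITION 7. By (11) and Lemma 9 it suffices to estimate $\Psi_\pm$. Passing to subsequences, we may assume that $\theta_n$ either tends to zero or is bounded away from zero.

In the first case, (6) and Lemma 8 give $1\le\Psi_\pm\le\prod_j(1+Cz\lambda\rho_j)=1+o_P(1)$.

In the second case, (6) and (7) force $k\to\infty$ and $\theta_n=o(k)$. Fix $\varepsilon>0$. By regularity, $\lambda_m\ge(1-\varepsilon)\lambda$ for $k\le m\le2k+1$. Hence
$$\Psi_-\ge\prod_j\{1+(1-2\varepsilon)z\lambda\rho_j\}.$$
Also $\lambda_m\le(1+2\varepsilon)\lambda$ for $k\le m\le(1+\varepsilon)k$. Treating the terms with $s\le\varepsilon k$ and $s>\varepsilon k$ separately, we obtain
$$\Psi_+\le\prod_j\{1+(1+3\varepsilon)z\lambda\rho_j\}+2^{-\varepsilon k}\prod_j\{1+2Cz\lambda\rho_j\}.$$
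By Lemma 8 the last term is $2^{-\varepsilon k}e^{O_P(\theta_n)}=o_P(1)$. Apply Lemma 8 to the other two products and let $\varepsilon\to0$. ∎

**3.4. *Single splits.***

PROOF OF LEMMA 8. Condition on covariates in $\mathcal X$. Fix $j$, and write $p=p_j$, $q=1-p$, $N=N(I_j)$ and $S=S(I_j)$. A point $t=\tau_j+y|I_j|$ of $K_j$ divides these counts into $N_1,S_1$ and $N_2,S_2$. By (i), uniformly in $j$ and $t$,
$$N_1\sim ny|I_j|,\qquad N_2\sim n(1-y)|I_j|,\qquad N_1,N_2\ge L^4/2 .$$
Put
$$\sigma^2=pqN_1N_2/N,\qquad\zeta=(S_1-SN_1/N)/\sigma .$$
The statistic $\zeta$ has variance one and is a sum of independent centered variables bounded by $1/\sigma$. On $G$ we have $|\zeta|\le C\sqrt L$.

*Step 1: a truncated mean.* By the formula for $B$,
$$R:=R(\tau_j,t,\tau_{j+1})=\frac{N+1}{(N_1+1)(N_2+1)}\cdot\frac{\binom NS}{\binom{N_1}{S_1}\binom{N_2}{S_2}} .$$
The last factor is the reciprocal of the hypergeometric probability of $S_1$ given $S$. Its conditional expectation over any set of possible values of $S_1$ is therefore the number of those values.

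Let $A_j$ be the event that $I_j$ is typical. It depends only on $S$ and has conditional probability $1-o(1)$, uniformly in $j$. On $A_j$, for $1\le x\le C\sqrt L$, every integer within $x\sigma$ of $SN_1/N$ is a possible value of $S_1$. There are $2x\sigma+O(1)$ such integers. Thus, uniformly,
$$E[R;\,A_j,\ |\zeta|\le x\mid\mathbf X]=(1+o(1))\,2x\left(\frac{pq}{n|I_j|\,y(1-y)}\right)^{1/2}. \tag{12}$$
If the right side, without the factor $1+o(1)$, is evaluated at $x=x_*$, multiplied by $\lambda$, integrated over $t\in I_j$ and summed over $j$, the result is exactly $\theta_n$.

Fix a small $\varepsilon>0$ and put $x_\pm=(1\pm\varepsilon)x_*$. Call $t$ *central* if $\varepsilon\le y\le1-\varepsilon$. Let $\rho_j^-$ be the integral of $R\,\mathbf 1\{A_j,\,|\zeta|\le x_-\}$ over central $t$. Let $\rho_j'$ be the sum of two integrals: that of $R\,\mathbf 1\{A_j,\,x_-<|\zeta|\le x_+\}$ over central $t$, and that of $R\,\mathbf 1\{A_j,\,|\zeta|\le C\sqrt L\}$ over the rest of $K_j$. By (12) and (7),
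$$E\Big[\sum_j\lambda\rho_j^-\Bigm|\mathbf X\Big]=(1+O(\sqrt\varepsilon))\,\theta_n,\qquad E\Big[\sum_j\lambda\rho_j'\Bigm|\mathbf X\Big]=O(\sqrt\varepsilon)\,\theta_n, \tag{13}$$
where the implied constants do not depend on $\varepsilon$.

*Step 2: concentration below the cutoff.* Let $t$ be central, and suppose that $A_j$ holds and $|\zeta|\le x_-$. Write $\mathrm{KL}$ for the Kullback–Leibler divergence between Bernoulli laws. By Stirling's formula,
$$R\le C_\varepsilon\,\ell^{-1/2}\exp\Big\{\sum_{i=1}^2N_i\,\mathrm{KL}(S_i/N_i\,\|\,S/N)\Big\}.$$
The exponent equals $(1+o(1))\zeta^2/2$, which is at most $(1-\varepsilon)x_*^2/2$. Since $e^{x_*^2/2}=\sqrt{n\kappa}/\lambda$ and $|I_j|\le C/\kappa$, it follows that
$$\max_j\lambda\rho_j^-\le C_\varepsilon\,e^{-\varepsilon x_*^2/2}=o(1). \tag{14}$$
The $\rho_j^-$ are conditionally independent, so $\sum_j\lambda\rho_j^-$ has conditional variance $o(\theta_n)$. By (13), (14) and Chebyshev's inequality, both $\sum_jz\lambda\rho_j^-$ and $\sum_j\log(1+z\lambda\rho_j^-)$ equal
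$$(1+O(\sqrt\varepsilon))\,z\theta_n+o_P(1+\theta_n).$$
Since $\rho_j\ge\rho_j^-$, this proves the lower bound.

*Step 3: segments above the cutoff.* Cover the central values of $y$ by a grid of mesh $L^{-3}$. Call $j$ *wild* if $|\zeta|>x_+-1$ at some grid point. By Bernstein's inequality, the expected number of wild indices is at most
$$C\kappa L^3e^{-(1+\varepsilon)x_*^2/2}=CL^3\lambda\ell^{-1/2}e^{-\varepsilon x_*^2/2}=o(\theta_n/L).$$
On $G$, every $J\subset I_j$ with $N(J)>0$ satisfies
$$W_j(J)\le\exp\{(S(J)-pN(J))^2/(pqN(J))\}\le n^C .$$
Together with (3), this gives $\log(1+z\lambda\rho_j)\le CL$. So the wild indices contribute $o_P(\theta_n)$ to the sum in the lemma.

On $G$, between neighboring grid points, $N_1$ changes by $O(\ell L^{-3})$ and $S_1-pN_1$ changes by $O(\sqrt\ell/L)$. Hence $\zeta$ changes by $o(1)$. If $j$ is not wild, then $|\zeta|\le x_+$ at every central point, and so $\rho_j=\rho_j^-+\rho_j'$.

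The indices that are not wild thus contribute at most $\sum_jz\lambda(\rho_j^-+\rho_j')$. By (13), $\sum_j\lambda\rho_j'\le\varepsilon^{1/4}\theta_n$ with probability at least $1-C\varepsilon^{1/4}$. Letting $\varepsilon\to0$ proves the upper bound. ∎

**3.5. *Clusters.***

PROOF OF LEMMA 9. Let $\Lambda_i(v)$ be the likelihood ratio, relative to $f$, of the function obtained by moving the jump $\tau_i$ to $v\in V_i$. The density of $\mu$ is proportional to
$$\prod_{i=1}^k\Lambda_i(v_i)\prod_{j=0}^kW_j((v_j,v_{j+1}]).$$
Since $\Lambda_i=1$ on the gap containing $\tau_i$, we have $\int_{V_i}\Lambda_i\ge1/(n\omega_i)$. By Lemma 5 and (3), on $G$,
$$W_j((v_j,v_{j+1}])=(1+o(1))W_j(I_j)\ge c/\sqrt\ell . \tag{15}$$

Fix $D$, and let $\partial D$ be the set of $i\in\{1,\dots,k\}$ with $i\in D$ or $i-1\in D$. At most $2|\partial D|$ of the factors $W_j$ depend on the coordinates $(v_i)_{i\in\partial D}$. By (15), the conditional $\mu$-density of these coordinates given the others is at most
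$$\prod_{i\in\partial D}2n\omega_i\Lambda_i(v_i).$$
The same bound therefore holds for their marginal density.

Use (15) once more to bound the denominator of each factor $R$. On $G$, the term of $\Xi$ indexed by $D$ is then at most the integral, over $(v_i)_{i\in\partial D}$ and the clusters $(\mathbf t_j)_{j\in D}$, of
$$\prod_{i\in\partial D}2n\omega_i\Lambda_i(v_i)\ \prod_{j\in D}\Big\{C\sqrt\ell\ \bar z^{\,|\mathbf t_j|}\prod_JW_j(J)\,\mathbf 1\{J\text{ typical}\}\Big\}.$$
The innermost product runs over the cells into which $\mathbf t_j$ cuts $(v_j,v_{j+1}]$.

Now take expectations given $\mathbf X\in\mathcal X$. The factor $\prod_{i\in\partial D}\Lambda_i(v_i)$ changes the law of the responses to the one in which the jumps indexed by $\partial D$ have been moved to the points $v_i$. Under that law, for each $j\in D$, the responses in $(v_j,v_{j+1}]$ are i.i.d. Bernoulli-$p_j$. The cells are therefore independent, and (8) applies to each of them.

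It remains to integrate. By (5), the clusters with $r\ge2$ entries contribute, for one index $j$, at most
$$C\sqrt\ell\ \bar z^{\,r}(CL)^{r+1}n^{-(r+1)/2}\kappa^{-(r-1)/2}\le CL\left(\frac{CL\bar z}{\sqrt{n\kappa}}\right)^r .$$
The ratio in parentheses is $O(L^3/\sqrt\ell)$, which tends to zero.

A cluster with one entry lies outside the core, in a set of measure $O(L^4/n)$, and one of its two cells has length at least $c/\kappa$. Such clusters contribute at most $CL^5\bar z/n$.

Since $\bar z\le CL^2\lambda$ and $\lambda\le C\kappa$, the sum over all cluster sizes is at most $CL^7\lambda/n$. Integration over each $v_i$ gives a factor $4nh\omega_i\le CL\omega_i$, and the product of these factors is at most $\prod_{j\in D}CL^2\omega_j\omega_{j+1}$. Summing over $D$ and using (iii),
$$1+E[\Xi\mathbf 1_G\mid\mathbf X]\le\prod_{j=0}^k\Big(1+\frac{CL^9\lambda}n\,\omega_j\omega_{j+1}\Big)\le\exp\{CL^{11}\lambda/\ell\}.$$
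By Jensen's inequality and (7), $E[\mathbf 1_G\log(1+\Xi)]\le CL^{11}\lambda/\ell=o(\theta_n)$. ∎

## 4. The end zone.

When there are many split points, explicit tests separate $Q_m$ from $P_f$. For $f\not\equiv1/2$ the test uses the means of the responses. For $f\equiv1/2$ it uses the correlation between neighbors. Write $\xi_i=2Y_i-1$.

**4.1. *Regression functions other than one half.***

**LEMMA 10.** *For each $\eta>0$ there is $c>0$ with the following property. If $m'=m'_n\le n$ tends to infinity, then, uniformly in $\nu$ and in $f$ with $\|2f-1\|_2^2\ge\eta$,*
$$P_f\Big\{\sum_{m\ge m'}\nu_mZ_m\le e^{-cm'}\mathcal L_f\Big\}\to1 .$$

PROOF. Put $n'=\lfloor\eta m'/16\rfloor$ and $T=\sum_{i\le n'}\xi_i(2f(X_i)-1)$. By Hoeffding's inequality, $P_f\{T<\eta n'/2\}\le e^{-\eta^2n'/8}$.

Under $Q_m$ the cell lengths are Dirichlet$(1,\dots,1)$. Given the cell labels of the earlier covariates, $X_i$ falls in an occupied cell with probability at most $2(i-1)/(m+i)$. For $m\ge m'$ and $i\le n'$ this is at most $\eta/8$. So fewer than $\eta n'/4$ of the first $n'$ covariates fall in occupied cells, except with probability $e^{-\eta^2n'/32}$.

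Given the covariates and the split points, the signs $\xi_i$ of the remaining observations are independent and fair. Hence $Q_m\{T\ge\eta n'/2\}\le2e^{-\eta^2n'/32}$, and
$$E_f\Big[\sum_{m\ge m'}\nu_mZ_m/\mathcal L_f;\ T\ge\eta n'/2\Big]\le2e^{-\eta^2n'/32}.$$
Apply Markov's inequality. ∎

**4.2. *The constant one half.*** Write $\tilde Z_m=2^nZ_m$, the likelihood ratio of $Q_m$ to $P_{1/2}$.

**LEMMA 11.** *There are absolute constants $c,C$ such that, for all $\nu$, all integers $K\ge1$ and all $n\ge2$,*
$$E_{1/2}\Big(\sum_{K\le m<2K}\nu_m\tilde Z_m\Big)^{1/2}\le C\,\nu[K,\infty)^{1/2}\exp\{-c\min(K,n^2/K)\}.$$

PROOF. Divide $[0,1]$ into $2K$ equal bins and keep every second one. Call a kept bin *occupied* if its right half contains at least two covariates. In each occupied bin choose two such covariates, by a rule depending only on $\mathbf X$. Let $H$ be the number of occupied bins, and let $T$ be the sum of the products $\xi_i\xi_{i'}$ over the chosen pairs. Under $P_{1/2}$, given $\mathbf X$, $T$ is a sum of $H$ independent fair signs.

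Now work under $Q_m$, with $K\le m<2K$. Call an occupied bin *marked* if its left half contains a split point and its right half does not. Let $H'$ be the number of marked bins.

If the split points were a Poisson process of intensity $m$, the occupied bins would be marked independently, each with probability at least an absolute constant $2c_1$. The kept bins have total length $1/2$. On their union, the actual law of the split points has density at most
$$\frac{\max_iP\{\mathrm{Poisson}(m/2)=i\}}{P\{\mathrm{Poisson}(m)=m\}}\le C$$
relative to the Poisson law. Hence $Q_m\{H'<c_1H\mid\mathbf X\}\le Ce^{-cH}$.

Condition also on the split points. Reveal the chosen pairs from left to right, together with the heights of their cells. There are three cases for the next pair.

- If it is separated by a split point, its right member lies in a new cell, and the product has conditional mean $0$.
- If it lies in one cell, of height $w$, the conditional mean is that of $(2w-1)^2$, which is nonnegative.
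- In a marked bin that common cell is new, and the conditional mean is $1/3$.

By Azuma's inequality, the test $\{T\ge c_1H/6\}$ has both error probabilities at most $Ce^{-cH}$ given $\mathbf X$. The same test serves for every mixture of $Q_K,\dots,Q_{2K-1}$. The Hellinger affinity of two laws is at most the sum of the square roots of the two error probabilities of any test. So the expectation in the lemma is at most $C\nu[K,\infty)^{1/2}Ee^{-cH}$.

Each of the $K$ kept bins is occupied with probability at least $c\min(1,n^2/K^2)$. Multinomial counts are negatively associated [9], so the expectation of a product of nonnegative decreasing functions of distinct counts is at most the product of the expectations. This gives $Ee^{-cH}\le\exp\{-c\min(K,n^2/K)\}$. ∎

## 5. Proof of Theorem 3.

Throughout this section $f\equiv1/2$ and $\alpha=(m_0+1)/4$. Constants may depend on $m_0$.

**5.1. *Models with few split points.***

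**LEMMA 12.** *We have*
$$\tilde Z_{m_0}\ge cn^{-2\alpha},\qquad \tilde Z_{m_0}=O_P(n^{-2\alpha}),\qquad\sum_{m_0<m\le L^2}\tilde Z_m=o_P(n^{-2\alpha}).$$

PROOF. Since $2^nZ_{\mathbf u}=\prod_JW_{1/2}(J)$, the first assertion follows from (3). By (8) and (5), on $\mathcal X$,
$$E[\tilde Z_m\mathbf 1_G\mid\mathbf X]\le\{CL^2(m+1)/n\}^{(m+1)/2}.$$
The sum of these bounds over $m_0<m\le L^2$ is at most $L^Cn^{-2\alpha-1/2}$. This proves the third assertion.

For the second we must remove the logarithms. Order the observations by their covariates. By Hoeffding's inequality, the probability that some dyadic block of $2^i$ consecutive observations has $|\sum\xi|>A(n2^i)^{1/4}$ is at most
$$\sum_{2^i\le n}2(n/2^i)\exp\{-A^2(n/2^i)^{1/2}/2\}.$$
This tends to zero as $A\to\infty$, uniformly in $n$. Every run of consecutive observations is a union of dyadic blocks, with at most two of each size. So for large $A$, with probability as close to one as we please, all intervals $J$ satisfy
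$$|2S(J)-N(J)|\le CA\,(nN(J))^{1/4}.$$

By (4), the conditional expectation of $W_{1/2}(J)$ under this restriction is at most $CAn^{1/4}(N(J)+1)^{-3/4}$. Put $m=m_0$. When the covariates and the $m$ split points are all uniform, the vector of cell counts is uniform on the $\binom{n+m}m$ solutions of $N_0+\dots+N_m=n$. One count is at least $n/(m+1)$, and summing over the other $m$ gives
$$\sum\prod_{i=0}^m(N_i+1)^{-3/4}\le Cn^{-3/4}n^{m/4}.$$
The restricted expectation of $\tilde Z_m$ is therefore at most
$$C_A\,n^{(m+1)/4}\,n^{-m}\,n^{(m-3)/4}=C_A\,n^{-2\alpha}.\qquad∎$$

**5.2. *Sufficiency.*** Assume (c), and sum Lemma 11 over the powers of two $K\ge L^2/2$. The terms with $K\le n$ contribute $O(e^{-cL^2})$. Those with $K>n$ contribute
$$o(1)\,n^{-\alpha}\sum_K(n^2/K)^{\alpha/2}e^{-cn^2/K}=o(n^{-\alpha}),$$
because the last sum is bounded uniformly in $n$. Since the square root is subadditive, $\sum_{m>L^2}\nu_m\tilde Z_m=o_P(n^{-2\alpha})$. With Lemma 12 this proves (b).

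Next assume (b). On $G$, given the split points, the Beta posterior of the height $w$ of a cell $J$ satisfies
$$E|w-1/2|\le C\{L/(N(J)+1)\}^{1/2}\le CL(n|J|)^{-1/2}.$$
Given $M=m_0$, the posterior mean of $\|g-1/2\|_1$ is thus at most $CL\sqrt{(m_0+1)/n}$. This proves (a).

**5.3. *Necessity.*** Assume (a). Let $U=\{g:\|g-1/2\|_1\le1/8\}$. For a set $F$ of step functions, write
$$\mathcal W(F)=\sum_m\nu_m\int_F2^n\mathcal L_g\,d\Pi_m(g)$$
for its unnormalized posterior mass.

Under $\Pi_m$ the cell lengths are proportional to independent standard exponential variables $E_i$. The event $U$ says that $\sum_iE_i(|w_i-1/2|-1/8)\le0$. The summands are i.i.d. with positive mean and have exponential moments, so $\Pi_m(U)\le e^{-cm}$.

It follows that the terms $m>L^2$ of $\mathcal W(U)$ have total expectation at most $e^{-cL^2}$. By Lemma 12, $\mathcal W(U)=O_P(n^{-2\alpha})$. Assumption (a) then gives
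$$\mathcal W(U^c)=o_P(n^{-2\alpha}). \tag{16}$$

Call $\mathbf u$ *separating* if no cell contains two covariates. Let $d_1,\dots,d_{n-1}$ be the lengths of the interior gaps. For every $m\ge4n^2$, the nonseparating vectors have measure at most $\sum_i(1-d_i)^{4n^2}$. This sum has expectation
$$\frac{(n-1)n}{n+4n^2}\le\frac14 .$$
So, with probability at least $1/2$, the separating vectors have measure at least $1/2$ for all $m\ge4n^2$ simultaneously.

For a separating vector, $2^nZ_{\mathbf u}=1$, and each height has posterior density $1$, $2w$ or $2(1-w)$. In each case $E|w-1/2|=1/4$. Since $\|g-1/2\|_1\le1/2$, the set $U^c$ has posterior probability at least $1/3$ given $\mathbf u$. Hence
$$P_{1/2}\{\mathcal W(U^c)\ge\nu[4n^2,\infty)/6\}\ge1/2 .$$
Comparison with (16) shows that $\nu[4n^2,\infty)=o(n^{-2\alpha})$. As $\nu[m,\infty)$ is nonincreasing in $m$, this is (c). ∎

## APPENDIX: PROOF OF PROPOSITION 4

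Bernstein's inequality and a union bound give (i) for all intervals with endpoints in $\{0,1/n,\dots,1\}$, with probability tending to one. Any other interval lies between two such intervals, one possibly empty, whose lengths differ by at most $2/n$. So (i) holds in general after $C_0$ is increased.

A given gap is shorter than $n^{-3}$ with probability at most $n^{-2}$. This gives (ii).

For $x\le1/n$, the event $g_j<x$ requires a covariate within distance $x$ on each side of $\tau_j$. Its probability is at most $(nx)^2$. Therefore
$$E[\omega_j^2;\ g_j\ge n^{-3}]\le1+\int_1^{n^4}\frac{dt}t=1+4L,$$
and (iii) follows from (ii) and Markov's inequality.

Finally, given the covariates, intervals pick out at most $n^2$ nonempty sets of observations. By Hoeffding's inequality, each fails to be typical with probability at most $2n^{-8}$. ∎
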